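\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EN}{\widehat{\mathbb{E}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
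\newtheorem{external}{Theorem}
\renewcommand{\theexternal}{A.\arabic{external}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{On the Global Convergence of Riemannian Bregman Gradient Methods for Low-Rank Quadratic Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of an $m\times m$ positive semidefinite matrix of rank $r$ from $N$ Gaussian rank-one measurements, by least squares over the manifold of full-rank $m\times r$ factors. The loss is smooth relative to a quartic reference function, but the general theory of Bregman methods only leads to stationary points. We prove that if $N\ge Cm(r+\log m)$, then with high probability every second-order stationary point recovers the matrix, exactly without noise and stably with noise. No overparametrization, truncation or regularization is used, and the condition number plays no role. Consequently, the Riemannian Bregman gradient method converges to the ground truth from almost every initial point. The order $m(r+\log m)$ is optimal: about $mr$ measurements are needed to identify the matrix, and for $Cmr\le N\le cm\log m$ there are well-conditioned matrices whose loss has spurious local minimizers that trap the method. The proof combines the first- and second-order optimality conditions in such a way that the heavy tails of the measurements enter with a favorable sign.
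\end{abstract}

\section{Introduction}
This paper concerns the quartic least-squares problem
\begin{equation}\label{eq.main}
\begin{aligned}
\min_{X\in\R^{m\times k}}\quad & f(X)=\frac1{4N}\sum_{j=1}^N\left(\|X^\top y_j\|^2-c_j\right)^2\\
\operatorname{s.t.}\quad & X\in\M\triangleq\{X\in\R^{m\times k}:\rank(X)=k\},
\end{aligned}
\end{equation}
where the vectors $y_j\in\R^m$ are known, $c_j=y_j^\top\Sigma y_j+\xi_j$ are measurements with noise $\xi_j$, and $\Sigma=X_*X_*^\top$ with $X_*\in\R^{m\times r}$ is unknown. We allow any $r\le k\le m$. The case of main interest is $k=r$, in which the factor has no spare columns.

The gradient of $f$ is not globally Lipschitz, so no constant stepsize makes gradient descent safe from every initial point. The following notion \citep{bauschke2017,lu2018} removes this difficulty.

\begin{definition}[Relative smoothness]
Let $h$ be convex and differentiable, and write $D_h(X',X)\triangleq h(X')-h(X)-\inner{\nabla h(X)}{X'-X}$. We call $f$ $L$-smooth relative to $h$ if $f(X')\le f(X)+\inner{\nabla f(X)}{X'-X}+LD_h(X',X)$ for all $X,X'$.
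\end{definition}

The loss in \eqref{eq.main} is smooth relative to $h(X)=\frac14\|X\|^4+\frac12\|X\|^2$. \citet{he2025} introduced Bregman gradient methods on embedded submanifolds, with problem \eqref{eq.main} for $k=r$ as a motivating example and a test problem. Their theory addresses first-order stationarity. For a recovery problem this leaves the main question open: \emph{does the method find $\Sigma$, and how many measurements does it need?} We answer this question, up to a numerical constant, for convergence from almost every initial point.

\subsection{Motivating examples}
\paragraph{Covariance sketching.} If a data stream has covariance $\Sigma$, then the average energy of its projection onto $y_j$ estimates $y_j^\top\Sigma y_j$ \citep{chen2015}. Taking $k=r$ keeps the number of unknowns at the order of the degrees of freedom of $\Sigma$.

\paragraph{Phase retrieval and quadratic networks.} For $k=r=1$, problem \eqref{eq.main} is the intensity formulation of real phase retrieval. In general it is the training problem for a network with $k$ quadratic neurons on labels produced by $r$ such neurons.

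\subsection{Related works}
\paragraph{Relatively smooth optimization.} \citet{bolte2018} applied the quartic reference function to quadratic inverse problems, and \citet{dragomir2021} applied it to low-rank minimization. \citet{li2019} showed that Bregman gradient steps almost surely avoid strict saddle points, following \citet{lee2019}. These results do not determine whether the limit is a global minimizer.

\paragraph{Quadratic sensing.} Semidefinite programming recovers $\Sigma$ from $\mathcal O(mr)$ Gaussian measurements \citep{chen2015,cai2015,kueng2017}. For the factored problem with $k=r$, \citet{sanghavi2017} and \citet{li2021} proved convergence of gradient descent from a spectral initialization. The latter need about $mr^4\log m$ measurements for well-conditioned matrices.

\paragraph{Global landscapes.} Under the restricted isometry property, factored matrix sensing has no spurious local minimizers \citep{bhojanapalli2016,ge2017,zhang2025}. Rank-one measurements violate this property, because a matrix can align with a single $y_jy_j^\top$. For $k=r=1$, \citet{sun2018} nevertheless obtained a benign landscape with $\mathcal O(m\log^3m)$ measurements, and \citet{cai2023} reduced this to $\mathcal O(m\log m)$. \citet{liu2024} showed that local convexity fails when $N=o(m\log m)$. The closest work is that of \citet{mcrae2025}, who recovers the known phase retrieval bound and shows that $\mathcal O(mr)$ measurements suffice once $k$ exceeds $r$ by a factor that is at most logarithmic in $m$. \citet{mcrae2026} develops further landscape guarantees beyond restricted isometry and applies them to rank-one measurements. To our knowledge, the sample size at which the landscape becomes benign for $k=r$ has not been determined before.

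\subsection{Main contributions}
In Section~\ref{sec.certificate}, we construct for every $X$ a combination of first and second derivatives of $f$ that detects the error $XX^\top-\Sigma$ (Lemma~\ref{lem.certificate}). It is the empirical mean of a quartic polynomial in $y_j$. This mean does not concentrate uniformly in $X$. However, the polynomial is bounded below by terms that can be controlled uniformly (Lemma~\ref{lem.pointwise}).

In Section~\ref{sec.landscape}, we deduce the main result (Theorem~\ref{thm.landscape}). If
\[
N\ \ge\ Cm(r+\log m),
\]
then with high probability, for every $k\ge r$, all second-order stationary points of the noiseless loss satisfy $XX^\top=\Sigma$. The constant $C$ is numerical, and the theorem also covers noise and approximate stationarity. For $r\ge\log m$, this is the sample complexity of semidefinite programming.

In Section~\ref{sec.method}, we conclude that the method of \citet{he2025} converges to the ground truth from almost every initial point (Theorem~\ref{thm.convergence}). In Section~\ref{sec.sharp}, we show that both terms in $m(r+\log m)$ are necessary (Proposition~\ref{prop.dimension} and Theorem~\ref{thm.spurious}). In particular, the logarithm in the phase retrieval bound of \citet{cai2023} cannot be removed.

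\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The letters $C$ and $c$ denote positive constants that may change from line to line and are numerical unless stated otherwise. Throughout, $y\sim\mathcal N(0,I_m)$ has coordinates $y(i)$, and $\EN\psi\triangleq\frac1N\sum_j\psi(y_j)$.

For a symmetric matrix $A$, set
\[
A[y]\triangleq y^\top Ay,\qquad A^\circ[y]\triangleq A[y]-\tr A,\qquad \ell_A(y)\triangleq\max\{-A^\circ[y],0\}.
\]
We use the inner product
\[
\inner{A}{A'}_\G\ \triangleq\ \E\,A[y]A'[y]\ =\ 2\inner{A}{A'}+\tr A\,\tr A'
\]
and its norm $\|\cdot\|_\G$. By Gaussian hypercontractivity, every polynomial $t(y)$ of degree at most two satisfies
\begin{equation}\label{eq.hyper}
\E t^4\le3^4(\E t^2)^2,\qquad \E t^8\le7^8(\E t^2)^4.
\end{equation}
Let $\Cone$ be the set of symmetric matrices with at most $r$ negative eigenvalues. Then
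\begin{equation}\label{eq.nuclear}
\|A\|_*\ \le\ \tr A+2\sqrt r\|A\|\ \le\ 2\sqrt r\|A\|_\G,\qquad A\in\Cone.
\end{equation}

The manifold $\M$ is open in $\R^{m\times k}$, so Riemannian and Euclidean derivatives agree on it. Put
\[
H\triangleq XX^\top-\Sigma\in\Cone,\qquad \Xi\triangleq\frac1N\sum_{j=1}^N\xi_jy_jy_j^\top,\qquad S\triangleq\EN\big(H[y]\,yy^\top\big)-\Xi.
\]
Direct differentiation gives
\begin{equation}\label{eq.derivatives}
\nabla f(X)=SX,\qquad \nabla^2f(X)[V,V]=\inner{S}{VV^\top}+2\EN(y^\top XV^\top y)^2.
\end{equation}

\begin{definition}[Second-order stationarity]
A point $X\in\R^{m\times k}$ is $(\epsilon_1,\epsilon_2)$-stationary if $\|\nabla f(X)\|\le\epsilon_1$ and $\nabla^2f(X)\succeq-\epsilon_2I$. It is second-order stationary if it is $(0,0)$-stationary.
\end{definition}

The definition includes rank-deficient points, since these may be limits of sequences in $\M$.

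\begin{assumption}\label{assumption}
We have $m\ge2$ and $1\le r\le k\le m$. The matrix $X_*\in\R^{m\times r}$ is fixed, and $y_1,\dots,y_N$ are independent copies of $y$. The noise is arbitrary.
\end{assumption}

By rotation invariance, we may suppose that the columns of $X_*$ lie in the span of the first $r$ coordinate vectors. Let $\Pi$ be the orthogonal projection onto the remaining coordinates, and define the space of polynomials
\[
\T\ \triangleq\ \{A^\circ[y]+b^\top y+b_0:\ A=A^\top,\ \Pi A\Pi=0,\ b\in\R^m,\ b_0\in\R\}.
\]

\section{A Certificate of Non-Stationarity}\label{sec.certificate}
This section involves no concentration estimates. Fix $X\in\R^{m\times k}$. Let $\sigma$ be its $k$th singular value, let $v\in\R^k$ be a corresponding unit right singular vector, and put $x\triangleq Xv$, so that $\|x\|=\sigma$. In the spirit of \citet{zhang2025} and \citet{mcrae2025}, we test the Hessian on rank-one directions built from a residual $X_*-XB$. The least-squares choice of $B$ can be very large, which would amplify the heavy tails. We therefore restrict $B$ to contractions and define
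\begin{equation}\label{eq.decomposition}
\begin{gathered}
B\in\argmin_{B'\in\R^{k\times r},\ \|B'\|_\op\le1}\|X_*-XB'\|,\qquad Y\triangleq XB,\qquad Z\triangleq X_*-Y,\\
Q\triangleq X(I-BB^\top)X^\top\succeq0,\qquad K\triangleq YZ^\top+ZY^\top.
\end{gathered}
\end{equation}
Then $H=Q-K-ZZ^\top$. Also $\|Z\|\le\|X_*\|$, because $B'=0$ is feasible.

\begin{lemma}\label{lem.decomposition}
We have $QZ=0$, $\tr K\ge0$ and $\inner{K}{ZZ^\top}\ge0$. Moreover,
\begin{equation}\label{eq.H lower}
\|H\|^2\ \ge\ \|Q\|^2+\|K\|^2+\|Z^\top Z\|^2\ \ge\ 2\sigma^2\|Z\|^2+2\|X^\top Z\|^2.
\end{equation}
\end{lemma}
\begin{proof}
The optimality condition for $B$ says that $\inner{X^\top Z}{B'}\le\inner{X^\top Z}{B}$ for every contraction $B'$. Hence $\inner{X^\top Z}{B}=\|X^\top Z\|_*$. Take a singular value decomposition $X^\top Z=\sum_is_ip_iq_i^\top$ with $s_i>0$. Then $p_i^\top Bq_i=1$ for each $i$, which forces $Bq_i=p_i$ and $B^\top p_i=q_i$. It follows that $(I-BB^\top)X^\top Z=0$, so $QZ=0$. It also follows that
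\[
Y^\top Z=\sum_is_iq_iq_i^\top\succeq0,\qquad \|Y^\top Z\|=\|X^\top Z\|.
\]
Therefore $\tr K=2\tr(Y^\top Z)\ge0$ and $\inner{K}{ZZ^\top}=2\inner{Y^\top Z}{Z^\top Z}\ge0$. Since $QZ=0$, the matrix $Q$ is orthogonal to both $K$ and $ZZ^\top$. Expanding $\|H\|^2$ gives the first inequality in \eqref{eq.H lower}.

For the second one, $X^\top X\succeq\sigma^2I$ gives
\[
\|K\|^2=2\|YZ^\top\|^2+2\|Y^\top Z\|^2\ \ge\ 2\sigma^2\inner{B^\top B}{Z^\top Z}+2\|X^\top Z\|^2.
\]
As $k\ge r$, we also have $\|Q\|\ge\sigma^2\|I_k-BB^\top\|\ge\sigma^2\|I_r-B^\top B\|$. Thus
\[
\|Q\|^2+\|Z^\top Z\|^2\ \ge\ 2\sigma^2\inner{I_r-B^\top B}{Z^\top Z}.
\]
Adding the last two displays finishes the proof.
\end{proof}

Let $\theta\triangleq\min\{1,\tr K/\tr Q\}\in[0,1]$, with $\theta=1$ if $Q=0$. The certificate is
\begin{equation}\label{eq.phi}
D\triangleq H+\theta Q-K,\qquad \varphi(y)\triangleq H[y]\,D[y]-2(x^\top y)^2\|Z^\top y\|^2.
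\end{equation}
The choice $D=H$ would be enough in expectation. The term $-K$ gives the large values of $\varphi$ the right sign. The term $\theta Q$ offsets the trace of $K$, which would otherwise cost a power of $r$ in the sample size.

\begin{lemma}\label{lem.certificate}
We have $D\in\Cone$, $\|D\|_\G\le2\|H\|_\G$ and $\E\varphi\ge\frac14\|H\|_\G^2$. If $X$ is $(\epsilon_1,\epsilon_2)$-stationary, then
\begin{equation}\label{eq.phi upper}
\EN\varphi\ \le\ 4\epsilon_1(\|X\|+\|X_*\|)+\sqrt r\,(\epsilon_2+4\|\Xi\|_\op)\|H\|_\G.
\end{equation}
\end{lemma}
\begin{proof}
The quadratic form of $D=(1+\theta)Q-2K-ZZ^\top$ is nonnegative on $\ker Z^\top$, which has codimension at most $r$. Hence $D\in\Cone$.

By the choice of $\theta$, we have $\tr(D-H)=\min\{0,\tr Q-\tr K\}$, while $\tr H\le\tr Q-\tr K$. So either $\tr(D-H)=0$ or $\tr H\le\tr(D-H)<0$. In both cases,
\[
\tr H\cdot\tr(D-H)\ge0,\qquad|\tr(D-H)|\le|\tr H|.
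\]
Lemma~\ref{lem.decomposition} gives
\[
\inner{H}{D-H}=\theta\|Q\|^2+\|K\|^2+\inner{K}{ZZ^\top}\ge0,\qquad\|D-H\|^2=\theta^2\|Q\|^2+\|K\|^2\le\|H\|^2.
\]
Therefore $\|D\|_\G\le2\|H\|_\G$ and $\inner{H}{D}_\G\ge\|H\|_\G^2$. Next, $\|Z^\top x\|^2$ is at most both $\sigma^2\|Z\|^2$ and $\|X^\top Z\|^2$. By \eqref{eq.H lower},
\[
2\E(x^\top y)^2\|Z^\top y\|^2=2\sigma^2\|Z\|^2+4\|Z^\top x\|^2\le3\sigma^2\|Z\|^2+3\|X^\top Z\|^2\le\tfrac32\|H\|^2\le\tfrac34\|H\|_\G^2.
\]
This proves $\E\varphi\ge\frac14\|H\|_\G^2$.

Finally, set $V\triangleq\frac{1+\theta}2X(I-BB^\top)-2ZB^\top$. Then $XV^\top+VX^\top=D+ZZ^\top$ and $\|V\|\le\|X\|+2\|X_*\|$. If $z_1,\dots,z_r$ are the columns of $Z$, then \eqref{eq.derivatives} yields the identity
\[
\EN\varphi\ =\ 2\inner{\nabla f(X)}{V}-\sum_{i=1}^r\nabla^2f(X)[z_iv^\top,z_iv^\top]+\inner{\Xi}{D}.
\]
The right-hand side is at most $2\epsilon_1\|V\|+\epsilon_2\|Z\|^2+\|\Xi\|_\op\|D\|_*$. Here $\|Z\|^2\le\sqrt r\|Z^\top Z\|\le\sqrt r\|H\|_\G$ by \eqref{eq.H lower}, and $\|D\|_*\le4\sqrt r\|H\|_\G$ by \eqref{eq.nuclear}. This gives \eqref{eq.phi upper}.
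\end{proof}

It remains to bound $\EN\varphi$ from below. The obstacle is that $\|X^\top\Pi y_j\|^2$ can be very large when $X$ depends on the sample. The next lemma shows that these upward deviations are harmless. The negative part of $\varphi$ is controlled by elements of the fixed space $\T$ and by \emph{downward} deviations of positive semidefinite forms.

\begin{lemma}\label{lem.pointwise}
Suppose $\|H\|_\G=1$. There are $t_1,\dots,t_{r+3}\in\T$ with $\sum_i\E t_i^2\le C$, and a set $\mathcal A$ of at most four positive semidefinite matrices, each with $\|A\|\le1$ and $\tr A\le2\sqrt r$, such that for all $y\in\R^m$,
\[
\varphi(y)\ \ge\ -CR(y)^2,\qquad R(y)\triangleq\Big(1+\sum_it_i(y)^2+\sum_{A\in\mathcal A}\ell_A(y)^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $W\triangleq\Pi X$, so that $\Pi Y=WB$ and $\Pi Z=-WB$. Define
\[
A_0\triangleq WW^\top,\qquad A_1\triangleq WBB^\top W^\top,\qquad A_2\triangleq Wvv^\top W^\top.
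\]
Since $B$ is a contraction, $0\preceq A_1,A_2\preceq A_0$. Furthermore,
\[
\Pi H\Pi=A_0,\qquad\Pi D\Pi=(1+\theta)A_0+(2-\theta)A_1.
\]
In particular, $\|A_0\|\le1$ and $\tr A_0\le\|H\|_*\le2\sqrt r$. We may thus take $\mathcal A\triangleq\{A_0,A_1,A_0-A_1,A_0-A_2\}$. The polynomials
\begin{align*}
t_i&\triangleq(x^\top y)(z_i^\top y)-(x^\top\Pi y)(z_i^\top\Pi y)\quad(i\le r), & t_{r+1}&\triangleq\|\Pi Z\|\,x^\top\Pi y,\\
t_{r+2}&\triangleq D[y]-(1+\theta)A_0^\circ[y]-(2-\theta)A_1^\circ[y], & t_{r+3}&\triangleq H[y]-A_0^\circ[y]
\end{align*}
belong to $\T$. We have $\E t_i^2\le12\sigma^2\|z_i\|^2$ for $i\le r$ and $\E t_{r+1}^2\le\sigma^2\|Z\|^2$, where $\sigma^2\|Z\|^2\le\frac14$ by \eqref{eq.H lower}. The last two polynomials have bounded second moments because $\|D\|_\G\le2$ and $\E A^\circ[y]^2=2\|A\|^2$. Hence $\sum_i\E t_i^2\le C$.

Fix $y$, and let $\alpha\triangleq\max\{A_0^\circ[y],0\}$ and $\beta\triangleq\max\{A_1^\circ[y],0\}$. For $i=1,2$, we have $A_i^\circ[y]\le\alpha+\ell_{A_0-A_i}(y)$. Since $\tr A_2=\|A_2\|\le1\le R$, this gives
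\begin{equation}\label{eq.alpha beta}
\beta\le\alpha+R,\qquad A_2[y]\le\alpha+2R.
\end{equation}
Put $d\triangleq(1+\theta)\alpha+(2-\theta)\beta\ge0$. Then $|H[y]-\alpha|\le2R$ and $|D[y]-d|\le4R$. By \eqref{eq.alpha beta}, we also have $\alpha+2\beta-R\le d\le3\alpha+2R$. Consequently,
\begin{equation}\label{eq.first term}
H[y]D[y]\ \ge\ \alpha d-4\alpha R-2dR-8R^2\ \ge\ \alpha^2+2\alpha\beta-11\alpha R-12R^2.
\end{equation}
For the other term of $\varphi$, \eqref{eq.alpha beta} gives
\[
(x^\top\Pi y)^2\|Z^\top\Pi y\|^2=A_2[y]A_1^\circ[y]+t_{r+1}^2\ \le\ \alpha\beta+2\alpha R+3R^2\ \le\ (\alpha+2R)^2.
\]
The vectors $(x^\top y)Z^\top y$ and $(x^\top\Pi y)Z^\top\Pi y$ differ by $(t_1,\dots,t_r)$, whose norm is at most $R$. Hence
\begin{equation}\label{eq.second term}
(x^\top y)^2\|Z^\top y\|^2\ \le\ \alpha\beta+4\alpha R+8R^2.
\end{equation}
When we combine \eqref{eq.first term} and \eqref{eq.second term}, the products $\alpha\beta$ cancel, and
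\[
\varphi(y)\ \ge\ \alpha^2-19\alpha R-28R^2\ \ge\ -119R^2.\qedhere
\]
\end{proof}

\section{The Landscape under Gaussian Measurements}\label{sec.landscape}
We split the sample into a bulk, on which $\varphi$ is bounded, and a small exceptional set. The first lemma handles the bulk. The next two show that no small set of measurements carries much of the mean of $R^2$. Assumption~\ref{assumption} is in force throughout the section. Let
\[
\mathcal F\triangleq\{A^\circ[y]+b^\top y+b_0:\ A=A^\top,\ \|A\|_*\le4\sqrt r,\ \|b\|\le2,\ |b_0|\le2\}.
\]
By \eqref{eq.nuclear}, this class contains $A[y]$ for all $A\in\Cone$ with $\|A\|_\G\le2$. It also contains all $t\in\T$ with $\E t^2\le1$, since in that case $\rank A\le2r$ and $\E t^2=2\|A\|^2+\|b\|^2+b_0^2$.

\begin{lemma}\label{lem.bulk}
Let $\Phi:\R^4\to\R$ be bounded and Lipschitz, and let $\delta>0$. There is $C=C(\Phi,\delta)$ such that, if $N\ge Cmr$, then with probability at least $1-2e^{-m}$,
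\[
|(\EN-\E)\,\Phi(a_1,a_2,a_3,a_4)|\le\delta\qquad\text{for all }a_1,\dots,a_4\in\mathcal F.
\]
\end{lemma}
\begin{proof}
Let $\varepsilon_j$ be independent random signs. The standard Gaussian covariance estimate \citep{vershynin2018} gives $\E\|\sum_j\varepsilon_j(y_jy_j^\top-I)\|_\op\le C\sqrt{mN}$ for $N\ge m$. By duality of the nuclear and operator norms,
\[
\E\sup_{a\in\mathcal F}\frac1N\sum_j\varepsilon_ja(y_j)\le C\sqrt{mr/N}.
\]
Symmetrization and Theorem~\ref{ext.maurer} now bound the expected supremum of each of $\pm(\EN-\E)\Phi$ by $C\operatorname{Lip}(\Phi)\sqrt{mr/N}\le\delta/2$. By the bounded differences inequality, each supremum exceeds its mean by $\delta/2$ with probability at most $\exp(-N\delta^2/(8\|\Phi\|_\infty^2))\le e^{-m}$.
\end{proof}

If $t$ has degree at most two and $\E t^2=1$, then \eqref{eq.hyper} gives $\E\min\{t^2,M\}\ge1-81/M$. Applying the lemma to $\min\{a_1^2,324\}$ with $\delta=1/4$ therefore yields the familiar lower isometry
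\begin{equation}\label{eq.lower isometry}
\EN A[y]^2\ \ge\ \tfrac12\|A\|_\G^2\ \ge\ \|A\|^2\qquad\text{for all }A\in\Cone,
\end{equation}
with probability at least $1-2e^{-m}$ when $N\ge Cmr$.

The next lemma is the only place where the term $m\log m$ is needed.

\begin{lemma}\label{lem.tangent}
For every $\delta\in(0,1)$ there are $\eta,C>0$, depending only on $\delta$, such that if $N\ge Cm(r+\log m)$, then with probability at least $1-C/m$,
\[
\frac1N\sum_{j\in J}t(y_j)^2\le\delta\,\E t^2\qquad\text{for all }t\in\T\text{ and all }|J|\le\eta N.
\]
\end{lemma}
\begin{proof}
An orthonormal basis of $\T$ consists of $1$, the coordinates $y(i)$, the polynomials $(y(a)^2-1)/\sqrt2$ with $a\le r$, and the products $y(a)y(i)$ with $a\le r$ and $a<i$. Collect them in a vector $\Psi(y)\in\R^n$, where $m\le n\le3mr$. Then
\[
\|\Psi(y)\|^2\le C(1+\|(I-\Pi)y\|^2)(m+\|y\|^2).
\]
Chi-square tail bounds give $\max_j\|\Psi(y_j)\|^2\le C(r+\log N)(m+\log N)$ with probability at least $1-2/N$.

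After multiplication by an independent random sign, $\Psi(y)$ is centered with identity covariance, and its marginals satisfy \eqref{eq.hyper}. Thus Theorem~\ref{ext.tikhomirov} applies. Both $(r+\log N)(m+\log N)/N$ and $n/N$ tend to zero uniformly as $N/(m(r+\log m))\to\infty$. So, with the stated probability, $\EN t^2\le1+\delta/4$ for all $t\in\T$ with $\E t^2=1$.

Take $M=324/\delta$ and $\eta=\delta/(4M)$. By Lemma~\ref{lem.bulk}, the same polynomials satisfy $\EN\min\{t^2,M\}\ge1-\delta/2$. Hence $\frac1N\sum_{j\notin J}t(y_j)^2\ge1-\delta/2-\eta M=1-3\delta/4$. Subtracting this from the upper bound proves the claim.
\end{proof}

Downward deviations of a fixed positive semidefinite form are sub-Gaussian. A plain net argument does not make this uniform, because a difference of two such forms is indefinite. We use Gaussian smoothing and the variational formula for relative entropy instead, a technique used for quadratic forms by \citet{audibert2011} and \citet{oliveira2016}. Smoothing the factor of $A$ preserves positive semidefiniteness.

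\begin{lemma}\label{lem.downward}
For every $\delta\in(0,1)$ there are $\eta,C>0$, depending only on $\delta$, such that if $N\ge Cmr$, then with probability at least $1-C/m$,
\[
\frac1N\sum_{j\in J}\ell_A(y_j)^2\le\delta\Big(\|A\|+\frac{\tr A}{\sqrt r}\Big)^2\qquad\text{for all }A\succeq0\text{ and all }|J|\le\eta N.
\]
\end{lemma}
\begin{proof}
Let $s=\lfloor\eta N\rfloor$ and $F(A)\triangleq\max_{|J|=s}(\sum_{j\in J}\ell_A(y_j)^2)^{1/2}$. On symmetric matrices, $F$ is convex and positively homogeneous, hence subadditive. For a fixed nonzero $A\succeq0$, Lemma~1 of \citet{laurent2000} states that $\mathbb P(\ell_A\ge2\|A\|\sqrt u)\le e^{-u}$ for $u>0$. Hence $\E\exp(\ell_A^2/(8\|A\|^2))\le2$, and
\[
\E\exp\Big(\frac{F(A)^2}{8\|A\|^2}\Big)\le\binom Ns2^s\le e^{\kappa N},\qquad\kappa\triangleq\eta\log(2e/\eta).
\]
Let $G\in\R^{m\times r}$ have independent $\mathcal N(0,1/(mr))$ entries, independent of the sample. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-m}$ the sample satisfies
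\begin{equation}\label{eq.prior}
\E_G\exp\Big(\frac{F(GG^\top)^2}{8\|GG^\top\|^2}\Big)\le e^{\kappa N+m}.
\end{equation}
By \eqref{eq.hyper} and Chebyshev's inequality, with probability at least $1-C/N$ it also satisfies $\sum_j(\|y_j\|^2/m-1)^4\le CN/m^2$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq.identity shift}
F(-I/m)^2\le C\sqrt\eta\,N/m.
\end{equation}

Fix such a sample. First let $A=WW^\top$ with $W\in\R^{m\times r}$ and $\tr A=1$, so that $\|A\|^2\ge1/r\ge1/m$. Put $\widetilde A\triangleq(W+G)(W+G)^\top$. The relative entropy of the law of $W+G$ with respect to that of $G$ is $mr/2$. The inequality $\E_\mu\psi\le\mathrm{KL}(\mu\|\pi)+\log\E_\pi e^\psi$ and \eqref{eq.prior} yield
\[
\E_G\big(F(\widetilde A)^2/\|\widetilde A\|^2\big)\le8(\kappa N+2mr).
\]
We have $\widetilde A\preceq2A+2GG^\top$ and $\E\|GG^\top\|^2=(m+r+1)/(mr)\le3\|A\|^2$, so $\E_G\|\widetilde A\|^2\le32\|A\|^2$. Since $\E_G\widetilde A=A+I/m$, the Jensen and Cauchy--Schwarz inequalities give
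\[
F(A+I/m)^2\le\big(\E_GF(\widetilde A)\big)^2\le256(\kappa N+2mr)\|A\|^2.
\]
Subadditivity and \eqref{eq.identity shift} now imply $F(A)^2\le C(\kappa+\sqrt\eta+mr/N)N\|A\|^2$. This is at most $\delta N\|A\|^2$ when $\eta$ and $mr/N$ are small enough. By homogeneity, the bound holds for every $A\succeq0$ of rank at most $r$.

For general $A\succeq0$, split the eigenvalues, in decreasing order, into blocks of size $r$, and write $A=\sum_iA^{(i)}$ accordingly. Then $\|A^{(i+1)}\|\le\tr A^{(i)}/\sqrt r$, so $\sum_i\|A^{(i)}\|\le\|A\|+\tr A/\sqrt r$. Subadditivity of $F$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm.landscape}
Suppose Assumption~\ref{assumption} holds. There is a numerical constant $C$ such that, if $N\ge Cm(r+\log m)$, then the following holds with probability at least $1-C/m$. For every $r\le k\le m$, every noise vector and all $\epsilon_1,\epsilon_2\ge0$, each $(\epsilon_1,\epsilon_2)$-stationary point $X\in\R^{m\times k}$ satisfies
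\begin{equation}\label{eq.error bound}
\|XX^\top-\Sigma\|\ \le\ 8\sqrt r\,(\epsilon_2+4\|\Xi\|_\op)+6\sqrt{\epsilon_1(\|X\|+\|X_*\|)}.
\end{equation}
In particular, without noise every second-order stationary point satisfies $XX^\top=\Sigma$.
\end{theorem}
\begin{proof}
We claim that, with the stated probability,
\begin{equation}\label{eq.phi lower}
\EN\varphi\ \ge\ \tfrac18\|H\|_\G^2\qquad\text{for all }X\text{ with }H\ne0.
\end{equation}
Together with \eqref{eq.phi upper}, this gives a quadratic inequality for $\|H\|_\G$, whose solution implies \eqref{eq.error bound}.

The events in Lemmas~\ref{lem.bulk}--\ref{lem.downward} depend on $X_*$ only through $\Pi$. Both sides of \eqref{eq.phi lower} are homogeneous of degree four in $(X,X_*)$. We may therefore rescale so that $\|H\|_\G=1$. Apply Lemmas~\ref{lem.tangent} and~\ref{lem.downward} with a small numerical $\delta$, and decrease $\eta$ so that it serves for both lemmas and $\eta\le\delta$. By Lemma~\ref{lem.pointwise},
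\begin{equation}\label{eq.exceptional}
\frac1N\sum_{j\in J}\max\{-\varphi(y_j),0\}\ \le\ C\delta\ \le\ \frac1{32}\qquad\text{whenever }|J|\le\eta N.
\end{equation}

Write $x=\sigma u$ with $\|u\|=1$, and let
\[
a(y)\triangleq\big(H[y],\ D[y],\ (u^\top y)^2,\ \sigma^2\|Z^\top y\|^2\big),
\]
so that $\varphi=a_1a_2-2a_3a_4$. By Lemma~\ref{lem.certificate} and $\sigma^2\|Z\|^2\le\frac14$, each $a_i$ equals $A[y]$ for some $A\in\Cone$ with $\|A\|_\G\le2$. Thus $a_i\in\mathcal F$ and $\E\|a\|^2\le16$. Also $\E\varphi^2\le C$ by \eqref{eq.hyper}.

Let $\chi:\R^4\to[0,1]$ be a Lipschitz function of compact support that equals one on the ball of radius $M$. By the Cauchy--Schwarz and Markov inequalities, $\E|\varphi|(1-\chi(a))\le C/M$. Choose a numerical $M$ for which this is at most $1/32$ and $17/M^2\le\eta$. Apply Lemma~\ref{lem.bulk} to the functions $(a_1a_2-2a_3a_4)\chi(a)$ and $\min\{1,\|a\|^2/M^2\}$, with accuracies $1/32$ and $1/M^2$. Since $\E\varphi\ge\frac14$, we obtain
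\[
\EN\big(\varphi\,\chi(a)\big)\ge\frac14-\frac2{32},\qquad\frac1N\big|\{j:\|a(y_j)\|>M\}\big|\le\frac{17}{M^2}\le\eta.
\]
By \eqref{eq.exceptional}, the second estimate implies $\EN(\varphi\,(1-\chi(a)))\ge-1/32$. Hence $\EN\varphi\ge\frac14-\frac3{32}\ge\frac18$, which is \eqref{eq.phi lower}.
\end{proof}

\begin{remark}
No eigenvalue of $\Sigma$ appears in the sample size, and $\Sigma$ may have rank less than $r$. For independent $\mathcal N(0,\varsigma^2)$ noise, standard estimates give $\|\Xi\|_\op\le C\varsigma\sqrt{m/N}$ with high probability in this regime. Every second-order stationary point then has error $\mathcal O(\varsigma\sqrt{mr/N})$. Since \eqref{eq.error bound} is quantitative, any iteration bound for finding approximate second-order stationary points in a sublevel set becomes an iteration bound for recovery.
\end{remark}

\section{Global Convergence of the Riemannian Bregman Gradient Method}\label{sec.method}
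Let $h(X)=\frac14\|X\|^4+\frac12\|X\|^2$. Following \citet{bolte2018}, set
\[
L\triangleq\frac1N\sum_{j=1}^N\big(3\|y_j\|^4+|c_j|\|y_j\|^2\big).
\]
Algorithm~\ref{alg.bregman} solves $\nabla h(X_{t+1})=\nabla h(X_t)-\nabla f(X_t)/\gamma$ in closed form.

\begin{algorithm}[h]
\caption{Riemannian Bregman Gradient Method for Problem \eqref{eq.main}}\label{alg.bregman}
\begin{algorithmic}[1]
\State \textbf{Input:} $X_0\in\M$ and $\gamma>L$
\For{$t=0,1,\dots$}
\State $G_t=(1+\|X_t\|^2)X_t-\nabla f(X_t)/\gamma$
\State Find the positive root $\omega_t$ of $\|G_t\|^2\omega^3+\omega=1$
\State $X_{t+1}=\omega_tG_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem.descent}
The update $X_t\mapsto X_{t+1}$ defines a smooth diffeomorphism of $\R^{m\times k}$ that preserves rank. Moreover, $f\le f(X_t)$ on the segment between $X_t$ and $X_{t+1}$, and
\begin{equation}\label{eq.descent}
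f(X_{t+1})\le f(X_t)-\frac\gamma2\|X_{t+1}-X_t\|^2.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq.derivatives}, both $S$ and $\nabla^2f(X)$ have operator norm at most $L(1+\|X\|^2)$, while $\nabla^2h(X)\succeq(1+\|X\|^2)I$. Hence $f$ is $L$-smooth relative to $h$, and both $h$ and $h-f/\gamma$ are smooth and strongly convex. Their gradients are therefore diffeomorphisms, and so is the update $(\nabla h)^{-1}\circ\nabla(h-f/\gamma)$. It preserves rank because $G_t=((1+\|X_t\|^2)I-S/\gamma)X_t$, where the first factor is positive definite.

The function $X\mapsto f(X_t)+\inner{\nabla f(X_t)}{X-X_t}+\gamma D_h(X,X_t)$ is $\gamma$-strongly convex, majorizes $f$, equals $f(X_t)$ at $X_t$, and is minimized at $X_{t+1}$. This gives the remaining claims.
\end{proof}

The full step thus stays in $\M$, and by \eqref{eq.descent} it passes the linesearch test of \citet{he2025}. Up to the normalization of $f$, Algorithm~\ref{alg.bregman} is therefore their projection-based method with $\gamma_t=\gamma$. It is also their retraction-based method when the retraction is the metric projection. The saddle avoidance argument below is that of \citet{li2019}.

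\begin{theorem}\label{thm.convergence}
Suppose Assumption~\ref{assumption} holds and $N\ge Cm(r+\log m)$. With probability at least $1-C/m$, the following holds for every $\gamma>L$ and Lebesgue-almost every $X_0\in\M$. The iterates of Algorithm~\ref{alg.bregman} converge to a point $\bar X$ with
\[
\|\bar X\bar X^\top-\Sigma\|\le32\sqrt r\,\|\Xi\|_\op.
\]
Without noise, $\bar X\bar X^\top=\Sigma$. If in addition $k=r=\rank\Sigma$, then $f(X_t)$ eventually decreases to zero at a linear rate.
\end{theorem}
\begin{proof}
We work on the events of Theorem~\ref{thm.landscape} and \eqref{eq.lower isometry}. The vectors $y_j$ span $\R^m$ almost surely, so $f$ is coercive and the iterates are bounded by \eqref{eq.descent}. Since $\nabla h$ is Lipschitz on bounded sets, there is a constant $C_0$, depending on the run, such that
\begin{equation}\label{eq.relative error}
\|\nabla f(X_t)\|=\gamma\|\nabla h(X_{t+1})-\nabla h(X_t)\|\le C_0\|X_{t+1}-X_t\|.
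\end{equation}
By \eqref{eq.descent}, \eqref{eq.relative error} and Theorem~\ref{ext.absil}, the iterates converge to a point $\bar X$ with $\nabla f(\bar X)=0$.

At a stationary point, the differential of the update is $I-\gamma^{-1}(\nabla^2h)^{-1}\nabla^2f$. It has an eigenvalue larger than one whenever $\nabla^2f$ has a negative eigenvalue. By Lemma~\ref{lem.descent} and Theorem~\ref{ext.lee}, the limit $\bar X$ is second-order stationary for almost every $X_0$. Theorem~\ref{thm.landscape} gives the error bound.

For the last claim, the zero set of $f$ is the compact manifold $\{X_*O:O^\top O=I_r\}$. At any point $\bar X$ of this manifold, \eqref{eq.derivatives} and \eqref{eq.lower isometry} give $\nabla^2f(\bar X)[V,V]\ge\frac12\|\bar XV^\top+V\bar X^\top\|^2$. The right-hand side vanishes only for $V=\bar X\Omega$ with $\Omega$ skew-symmetric, that is, for tangent directions. Taylor expansion in the normal directions then gives $\|\nabla f\|^2\ge\mu f$ near the zero set, for some $\mu>0$. Together with \eqref{eq.descent} and \eqref{eq.relative error}, this yields $f(X_{t+1})\le(1-\gamma\mu/(2C_0^2))f(X_t)$ for all large $t$.
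\end{proof}

\section{Sharpness of the Sample Size}\label{sec.sharp}
In this section, Assumption~\ref{assumption} holds, $k=r=\rank\Sigma$, and there is no noise. The need for order $mr$ measurements follows from the usual dimension count.

\begin{proposition}\label{prop.dimension}
If $N<d\triangleq mr-r(r-1)/2$, then almost surely $f$ has a global minimizer $X\in\M$ with $XX^\top\ne\Sigma$.
\end{proposition}
\begin{proof}
The positive semidefinite matrices of rank $r$ form a manifold of dimension $d$. For each nonzero $A$ in its tangent space at $\Sigma$, we have $A[y]\ne0$ almost surely. Each new measurement therefore lowers the dimension of the common kernel by one, so the $N$ measurements are linearly independent on this tangent space. By the implicit function theorem, the matrices of this manifold near $\Sigma$ that match all measurements form a submanifold of dimension $d-N>0$.
\end{proof}

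The term $m\log m$ comes from the measurement most correlated with a column of $X_*$, as does the loss of convexity found by \citet{liu2024}. We show that a small change of $X_*$ can reverse the sign of this correlation, and that the way back crosses a barrier.

\begin{theorem}\label{thm.spurious}
Let $\lambda=1/2000$, let $\Lambda=\diag(1,\dots,1,\lambda)\in\R^{r\times r}$, and let $\Sigma=\diag(\Lambda,0)$. There are numerical constants $C,c>0$ such that, if $Cmr\le N\le cm\log m$, then the following hold with probability tending to one as $m\to\infty$.
\begin{enumerate}
\item The function $f$ has a local minimizer in $\M$ that is not global.
\item There is a nonempty open set of initial points from which Algorithm~\ref{alg.bregman}, with any $\gamma>L$, stays bounded away from all solutions of $XX^\top=\Sigma$.
\end{enumerate}
For $r=1$, the same holds for every fixed $X_*\ne0$.
\end{theorem}
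\begin{proof}
Take $c=10^{-5}$, and take $C\ge1$ large enough for \eqref{eq.lower isometry}. Then $r\le c\log m$. Let $X_*$ consist of the block $\Lambda^{1/2}$ followed by zero rows. Let $j$ maximize $|y_j(r)|$. Changing the sign of $y_j$ does not change $f$, so assume $\Gamma\triangleq y_j(r)>0$. Write $g=(g',\Gamma)\in\R^r$ for the first $r$ coordinates of $y_j$, and write $\Pi y_j=\rho u$ with $\rho>0$ and $\|u\|=1$.

The index $j$ depends only on the $r$th coordinates of the sample. Hence $g'$ and $\Pi y_j$ remain standard Gaussian, and the variables $u^\top y_i$, $i\ne j$, are independent standard Gaussians. With probability tending to one,
\begin{gather*}
\log m\le\Gamma^2\le3\log m,\qquad\|g'\|^2\le2c\log m,\qquad\rho^2\ge m/2,\\
\sum_iy_i(r)^4\le4N,\qquad\sum_{i\ne j}(u^\top y_i)^4\le4N,
\end{gather*}
and \eqref{eq.lower isometry} holds. In particular, $\Gamma/\rho\to0$.

Obtain $X'$ from $X_*$ by replacing its last column $\sqrt\lambda\,e_r$ with $\sqrt\lambda\,(e_r-2\Gamma u/\rho)$. Then $(X')^\top y_j=(g',-\sqrt\lambda\,\Gamma)$, so the $j$th residual at $X'$ vanishes. The $i$th residual is
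\[
4\lambda\big((\Gamma/\rho)^2(u^\top y_i)^2-(\Gamma/\rho)\,y_i(r)\,u^\top y_i\big).
\]
The triangle and Cauchy--Schwarz inequalities give $4f(X')\le(16\lambda\Gamma/\rho)^2$. Thus $X'$ is interior to the compact sublevel set
\[
\mathcal L\triangleq\{X\in\R^{m\times r}:4f(X)\le(20\lambda\Gamma/\rho)^2\}.
\]

We show that $\mathcal L$ is disconnected. For $X\in\mathcal L$, inequality \eqref{eq.lower isometry} and the $j$th term of $f$ give, respectively,
\begin{equation}\label{eq.sublevel}
\|H\|\le20\lambda\Gamma/\rho,\qquad|H[y_j]|\le20\lambda\Gamma\sqrt N/\rho\le30\sqrt c\,\lambda\Gamma^2.
\end{equation}
Let $A$ be the top $r\times r$ block of $X$, and define $\zeta(X)=(\zeta',\zeta_r)\triangleq\rho AX^\top u\in\R^r$. The matrix $AA^\top-\Lambda$ is a block of $H$, so it has norm $o(\lambda)$ and $A$ is invertible. In particular, $\mathcal L\subseteq\M$. The vector $\zeta$ consists of the first $r$ coordinates of $\rho Hu$, so $\|\zeta\|\le20\lambda\Gamma$. Since $X^\top y_j=A^\top g+A^{-1}\zeta$,
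\[
H[y_j]=g^\top(AA^\top-\Lambda)g+2g^\top\zeta+\zeta^\top(AA^\top)^{-1}\zeta=2g^\top\zeta+\zeta^\top\Lambda^{-1}\zeta+o(\lambda\Gamma^2),
\]
uniformly on $\mathcal L$. If $\zeta_r=-\lambda\Gamma$, then for large $m$,
\[
H[y_j]=-\lambda\Gamma^2+2(g')^\top\zeta'+\|\zeta'\|^2+o(\lambda\Gamma^2)\le-\lambda\Gamma^2\big(1-40\sqrt{2c}-400\lambda-o(1)\big)\le-\tfrac12\lambda\Gamma^2.
\]
This contradicts \eqref{eq.sublevel}. Hence $\zeta_r\ne-\lambda\Gamma$ throughout $\mathcal L$.

It follows that $\mathcal L'\triangleq\{X\in\mathcal L:\zeta_r(X)<-\lambda\Gamma\}$ is compact and relatively open in $\mathcal L$. It contains a neighborhood of $X'$, because $\zeta_r(X')=-2\lambda\Gamma$. It contains no solution of $XX^\top=\Sigma$, because $\zeta=0$ at every solution. A minimizer of $f$ over $\mathcal L'$ has value at most $f(X')$, so it is an interior point of $\mathcal L'$ and a local minimizer of $f$. Its value is positive by \eqref{eq.lower isometry}. This proves the first claim.

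By Lemma~\ref{lem.descent}, the polygonal path through the iterates stays in $\mathcal L$ if it starts there. A path that starts in $\mathcal L'$ therefore never leaves $\mathcal L'$, which proves the second claim. For $r=1$, any nonzero $X_*$ reduces to the one above by rotation and scaling, and these operations preserve the structure of the sublevel sets.
\end{proof}

\begin{remark}
If $r\le c\log m/(2C)$, apply Theorem~\ref{thm.spurious} with $N=\lfloor cm\log m\rfloor$. Otherwise apply Proposition~\ref{prop.dimension} with $N=d-1$. In both cases $N$ is at least a numerical multiple of $m(r+\log m)$. So for all large $m$ and every $r$, the sample size in Theorem~\ref{thm.landscape} is optimal up to its constant, in the worst case over $\Sigma$. The trapping region may be very small, so Theorem~\ref{thm.spurious} does not say that a typical random start fails.
\end{remark}

\section{Conclusions}
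We determined the order of the number of Gaussian measurements at which low-rank quadratic sensing, without overparametrization, has no spurious second-order stationary points. It is $m(r+\log m)$. Above this level, the Riemannian Bregman gradient method recovers the ground truth from almost every initial point, whatever the condition number. Two questions remain open. We have not bounded the time that the unmodified method spends near saddle points. We also do not know whether a bounded number of extra columns removes the term $m\log m$.

\section*{Appendix}
We state here the four external theorems used in Sections~\ref{sec.landscape} and~\ref{sec.method}.

\begin{external}[\citealp{maurer2016}]\label{ext.maurer}
Let $\mathcal G$ be a class of maps $a$ with values in $\R^q$, let $\Phi:\R^q\to\R$ be Lipschitz, and let $\varepsilon_j,\varepsilon_{ji}$ be independent random signs. For any fixed points $y_1,\dots,y_N$,
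\[
\E\sup_{a\in\mathcal G}\sum_j\varepsilon_j\Phi(a(y_j))\le\sqrt2\operatorname{Lip}(\Phi)\,\E\sup_{a\in\mathcal G}\sum_{j,i}\varepsilon_{ji}a_i(y_j).
\]
\end{external}

\begin{external}[\citealp{tikhomirov2018}, fourth-moment case]\label{ext.tikhomirov}
Let $\Psi_1,\dots,\Psi_N$ be independent copies of a centered vector $\Psi\in\R^n$ with identity covariance, and suppose that $\E\inner{\Psi}{w}^4\le b$ for every unit vector $w$. If $N\ge2n$, then with probability at least $1-1/n$,
\[
\Big\|\frac1N\sum_j\Psi_j\Psi_j^\top-I\Big\|_\op\le C\Big(\frac{\max_j\|\Psi_j\|^2}N+\sqrt{\frac{bn}N}\log^4\frac Nn\Big).
\]
\end{external}

\begin{external}[\citealp{absil2005}]\label{ext.absil}
Let $f$ be real analytic and let $\{x_t\}$ be bounded. Suppose that for some $\mu>0$ and all $t$ we have $f(x_t)-f(x_{t+1})\ge\mu\|\nabla f(x_t)\|\|x_{t+1}-x_t\|$, and that $f(x_{t+1})=f(x_t)$ implies $x_{t+1}=x_t$. Then $\{x_t\}$ converges.
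\end{external}

\begin{external}[\citealp{lee2019}]\label{ext.lee}
Let $T:\R^n\to\R^n$ be continuously differentiable with everywhere invertible differential. Call a fixed point unstable if the differential there has an eigenvalue of modulus larger than one. The initial points whose orbits converge to an unstable fixed point form a set of Lebesgue measure zero.
\end{external}

\begin{thebibliography}{99}\small

\bibitem[Absil et~al.(2005)]{absil2005}
P.-A. Absil, R.~Mahony, and B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization}, 16(2), 2005.

\bibitem[Audibert and Catoni(2011)]{audibert2011}
J.-Y. Audibert and O.~Catoni. Robust linear least squares regression. \emph{Annals of Statistics}, 39(5), 2011.

\bibitem[Bauschke et~al.(2017)]{bauschke2017}
H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Mathematics of Operations Research}, 42(2), 2017.

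\bibitem[Bhojanapalli et~al.(2016)]{bhojanapalli2016}
S.~Bhojanapalli, B.~Neyshabur, and N.~Srebro. Global optimality of local search for low rank matrix recovery. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Bolte et~al.(2018)]{bolte2018}
J.~Bolte, S.~Sabach, M.~Teboulle, and Y.~Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. \emph{SIAM Journal on Optimization}, 28(3), 2018.

\bibitem[Cai et~al.(2023)]{cai2023}
J.-F. Cai, M.~Huang, D.~Li, and Y.~Wang. Nearly optimal bounds for the global geometric landscape of phase retrieval. \emph{Inverse Problems}, 39(7), 2023.

\bibitem[Cai and Zhang(2015)]{cai2015}
T.~T. Cai and A.~Zhang. ROP: Matrix recovery via rank-one projections. \emph{Annals of Statistics}, 43(1), 2015.

\bibitem[Chen et~al.(2015)]{chen2015}
Y.~Chen, Y.~Chi, and A.~J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. \emph{IEEE Transactions on Information Theory}, 61(7), 2015.

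\bibitem[Dragomir et~al.(2021)]{dragomir2021}
R.-A. Dragomir, A.~d'Aspremont, and J.~Bolte. Quartic first-order methods for low-rank minimization. \emph{Journal of Optimization Theory and Applications}, 189, 2021.

\bibitem[Ge et~al.(2017)]{ge2017}
R.~Ge, C.~Jin, and Y.~Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. In \emph{International Conference on Machine Learning}, 2017.

\bibitem[He et~al.(2025)]{he2025}
C.~He, J.~Li, B.~Jiang, S.~Ma, and S.~Zhang. On relatively smooth optimization over Riemannian manifolds. arXiv:2508.03048, 2025.

\bibitem[Kueng et~al.(2017)]{kueng2017}
R.~Kueng, H.~Rauhut, and U.~Terstiege. Low rank matrix recovery from rank one measurements. \emph{Applied and Computational Harmonic Analysis}, 42(1), 2017.

\bibitem[Laurent and Massart(2000)]{laurent2000}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28(5), 2000.

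\bibitem[Lee et~al.(2019)]{lee2019}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 176, 2019.

\bibitem[Li et~al.(2019)]{li2019}
Q.~Li, Z.~Zhu, G.~Tang, and M.~B. Wakin. Provable Bregman-divergence based methods for nonconvex and non-Lipschitz problems. arXiv:1904.09712, 2019.

\bibitem[Li et~al.(2021)]{li2021}
Y.~Li, C.~Ma, Y.~Chen, and Y.~Chi. Nonconvex matrix factorization from rank-one measurements. \emph{IEEE Transactions on Information Theory}, 67(3), 2021.

\bibitem[Liu et~al.(2024)]{liu2024}
K.~Liu, Z.~Wang, and L.~Wu. The local landscape of phase retrieval under limited samples. \emph{IEEE Transactions on Information Theory}, 70(12), 2024.

\bibitem[Lu et~al.(2018)]{lu2018}
H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM Journal on Optimization}, 28(1), 2018.

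\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}, 2016.

\bibitem[McRae(2025)]{mcrae2025}
A.~D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636, 2025.

\bibitem[McRae(2026)]{mcrae2026}
A.~D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.

\bibitem[Oliveira(2016)]{oliveira2016}
R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166, 2016.

\bibitem[Sanghavi et~al.(2017)]{sanghavi2017}
S.~Sanghavi, R.~Ward, and C.~D. White. The local convexity of solving systems of quadratic equations. \emph{Results in Mathematics}, 71, 2017.

\bibitem[Sun et~al.(2018)]{sun2018}
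J.~Sun, Q.~Qu, and J.~Wright. A geometric analysis of phase retrieval. \emph{Foundations of Computational Mathematics}, 18(5), 2018.

\bibitem[Tikhomirov(2018)]{tikhomirov2018}
K.~Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{International Mathematics Research Notices}, 2018(20), 2018.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Zhang(2025)]{zhang2025}
R.~Y. Zhang. Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. \emph{Mathematical Programming}, 2025.

\end{thebibliography}
\end{document}
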